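# An optimal approximation of the organic reach in deterministic social networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The organic reach of a marketing campaign is the number of users, other than the seed nodes, who view its content. This objective is not monotone, and the known analysis of the greedy heuristic loses an additive term proportional to the number of seed nodes. We remove this term for deterministic networks, in which all forwarding and viewing probabilities are zero or one. With a polynomial-time rule for breaking ties, the greedy heuristic attains the ratio $1-1/e$ under a cardinality constraint, simultaneously for all budgets. This ratio is optimal unless P = NP, whereas arbitrary tie-breaking guarantees exactly $1/2$. The result determines the approximability of the maximum external domination problem in directed and undirected graphs. It follows from a general theorem: the $1-1/e$ guarantee of Nemhauser, Wolsey and Fisher extends from monotone functions to all normalized integer-valued submodular functions whose marginal gains are at least $-1$. If the gains of such a function are only at least $-\theta$ for an integer $\theta\ge2$, the ratio is $2/(\theta+2)$, which is optimal up to a constant factor unless NP ⊆ BPP. For stochastic networks we obtain weaker bounds, which approach $1-1/e$ when views are nearly certain and forwarding is rare.

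**Keywords:** Influence maximization, organic reach, external domination, submodular maximization, approximation algorithms

## 1 Introduction

Campaigns in online social networks are started by a few paid users and then spread through their followers. The *influence maximization problem* (IMP) of Kempe et al. [16] asks for at most $k$ such *seed nodes* that maximize the expected number of users who forward the content. Its objective is monotone and submodular. The greedy heuristic of Nemhauser et al. [21] therefore attains the ratio $1-1/e$ up to a sampling error, and no better ratio is possible unless P = NP [10].

Kahr et al. [15] point out that most users view content without forwarding it, and they propose objectives that count these passive viewers. The most basic one is the *organic reach* (variant `O`), the number of users outside the seed set who view the content. As seed nodes do not count, an additional seed node can decrease the objective by one. For the greedy *marginal gain* heuristic (`MG`), the authors derive from [21] that

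$$\sigma_{\mathtt O}(\tilde S)\ \ge\ (1-1/e)\,\sigma_{\mathtt O}(S^*)-k/e, \tag{1}$$

where $\tilde S$ is the heuristic solution and $S^*$ is optimal [15, Theorem 8]. They note that they could not obtain a constant approximation ratio. This article shows that the last term in (1) can be avoided entirely in deterministic networks.

### 1.1 Motivation for and novelties of our approach

The following paragraphs relate this result to earlier work.

**Non-monotone submodular maximization.** The organic reach is non-negative and submodular, so general algorithms apply. They give the ratio $0.401$ [7], recently improved to $2\sqrt3-3-\varepsilon\approx0.464$ [2]. No algorithm for this whole class can exceed $1/2$ with polynomially many function evaluations [11]; see [12] for a stronger bound under matroid constraints. The organic reach is also a monotone submodular function minus a linear one. The guarantees for such differences [22] again contain the additive term of (1).

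**External domination.** If all followers view and nobody forwards, variant `O` asks for $k$ nodes that dominate as many *other* nodes as possible. When the chosen nodes are counted as well, the best possible ratio is $1-1/e$ [20]. For the external version in undirected graphs, Fotakis et al. [13] obtain $(e-1)/(e+1)\approx0.462$. The best ratio known to us is $(6e-5)/(6e+5)\approx0.5307$, also for undirected graphs. It stems from later work on committee elections; we quote it from memory and cannot supply the reference. Without a budget the problem becomes the spanning star forest problem, for which a ratio above $0.8$ is known [4].

**Packing in phases.** Our algorithm treats all greedy steps of equal gain as one packing problem and applies local search to it. This idea is established for unweighted set cover [3, 9, 19] and has been used for maximum coverage [8]. The local search is that of Hurkens and Schrijver [14], which Lee et al. [18] extended to matroid parity. Integrality also underlies Wolsey's analysis of submodular cover [23]. Our contribution is an analysis of these ingredients for a non-monotone objective under a budget. It rests on a telescoping inequality, which shows that the simplest exchange step already recovers the whole term $k/e$.

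### 1.2 Scientific contribution and outline

All results concern a cardinality constraint. They are summarized as follows:

- We give a deterministic polynomial-time $(1-1/e)$-approximation for normalized integer-valued submodular functions with marginal gains at least $-1$. The functions may be non-monotone and may take negative values. For gains at least $-\theta$, $\theta\ge2$, the same algorithm has ratio $2/(\theta+2)$ (Theorem 2).
- The organic reach in deterministic networks, and maximum external domination in particular, can thus be approximated within $1-1/e$ (Corollary 1). This is optimal unless P = NP (Theorem 5).
- The algorithm is `MG` with a particular tie-breaking rule. With arbitrary tie-breaking, the worst-case ratio in deterministic networks is exactly $1/2$ (Theorem 1).
- For stochastic networks, we reduce the additive term for finitely many equally likely scenarios and prove a multiplicative bound under rare forwarding (Corollaries 2 and 3). We do not determine the best ratio for general probabilities.

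Section 2 defines the problem. Section 3 presents the heuristics and their worst-case bounds, Section 4 contains the hardness results, and Section 5 concludes. All proofs are given in Appendix A.

## 2 Problem definition

### 2.1 Propagation model

We use the model of [15]. A social network is a simple directed graph $G=(V,A)$ with $n$ nodes and probabilities $0\le p^{\mathrm f}_{ij}\le p^{\mathrm v}_{ij}\le1$ for all $(i,j)\in A$. In a *scenario* $\omega$, each arc independently becomes a forwarding arc with probability $p^{\mathrm f}_{ij}$, becomes a viewing arc with probability $p^{\mathrm v}_{ij}-p^{\mathrm f}_{ij}$, and is absent otherwise. For $S\subseteq V$ we use the following sets:

- $\mathcal N(S)$ contains the out-neighbors in $G$ of the nodes in $S$.
- The *activation set* $\mathcal A_\omega(S)\supseteq S$ contains the nodes that can be reached from $S$ along forwarding arcs.
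- The *reachable set* $\mathcal R_\omega(S)$ contains $\mathcal A_\omega(S)$ and the heads of all viewing arcs whose tail lies in $\mathcal A_\omega(S)$.

A network is *deterministic* if all probabilities are zero or one. It then has a single scenario, in which cascades may have any length.

### 2.2 Objective functions

**Organic reach.** Variant `O` maximizes $\sigma_{\mathtt O}(S)=\mathbb E[\sigma^\omega_{\mathtt O}(S)]$ subject to $|S|\le k$, where $1\le k\le n$ and

$$\sigma^\omega_{\mathtt O}(S)=|\mathcal R_\omega(S)\setminus S|=|\mathcal R_\omega(S)|-|S|. \tag{2}$$

For $p^{\mathrm f}\equiv0$ and $p^{\mathrm v}\equiv1$ the objective is $|\mathcal N(S)\setminus S|$. This case is the *maximum external domination problem*.

**Functions with bounded losses.** For a set function $g$, we write $g(B\mid S)=g(S\cup B)-g(S)$ and $g(i\mid S)=g(\{i\}\mid S)$. The function is submodular if $g(i\mid S)\ge g(i\mid S')$ whenever $S\subseteq S'$ and $i\notin S'$. Let $\theta\ge1$ be an integer. We call $g:2^V\to\mathbb Z$ *$\theta$-bounded* if it is submodular, is normalized by $g(\emptyset)=0$, and satisfies

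$$g(i\mid S)\ge-\theta\qquad\text{for all } S\subseteq V,\ i\notin S.$$

In this case

$$f(S):=g(S)+\theta|S| \tag{3}$$

is integer-valued, monotone and submodular. Since $|\mathcal R_\omega(S)|$ is a coverage function, (2) shows that $\sigma^\omega_{\mathtt O}$ is 1-bounded. Our algorithms access $g$ only by evaluating it.

## 3 Heuristics

### 3.1 Marginal gain heuristic

Heuristic `MG` starts with the empty set and repeatedly inserts a node of maximum marginal gain. It stops after $k$ steps or when no gain is positive. Integrality alone turns (1) into a multiplicative bound.

**Theorem 1.** *For every 1-bounded function $g$ and every way of breaking ties, `MG` returns a set $\tilde S$ with $g(\tilde S)\ge\frac12\max_{|S|\le k}g(S)$. The factor $1/2$ is attained by an instance of variant `O` in a deterministic network.*

The instance is the path $1\to2\to3\to4$ of viewing arcs with $k=2$. Nodes 1, 2 and 3 all have gain one. If `MG` selects node 2, no positive gain remains and the organic reach is one. The seed set $\{1,3\}$ has organic reach two.

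### 3.2 Marginal gain heuristic with exchanges

In this example, one selected node can be replaced by two nodes that both realize the maximum gain. Heuristic `MGX` looks for such replacements before it accepts a smaller gain. Let $\delta$ be the maximum marginal gain at the current set $S$. We call $P\subseteq V\setminus S$ a *batch* if $g(P\mid S)=\delta|P|$.

> **Algorithm 1: `MGX`.** Start with $S=\emptyset$ and an empty list. While some node has a positive marginal gain, perform the following *phase*.
>
> 1. Set $\delta\leftarrow\max_{i\notin S}g(i\mid S)$ and $P\leftarrow\emptyset$.
> 2. As long as one of the following moves turns $P$ into a batch, apply it:
>    - *addition:* insert one node of $V\setminus(S\cup P)$;
>    - *exchange:* delete one node of $P$ and insert two nodes of $V\setminus(S\cup P)$.
> 3. Append the nodes of $P$ to the list in any order and set $S\leftarrow S\cup P$.
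>
> For budget $k$, return the set $\tilde S_k$ of the first $k$ nodes of the list, or the whole list if it is shorter.

By submodularity, no gain during a phase exceeds $\delta$. Hence every node of a batch has gain exactly $\delta$ when it is appended, and $\tilde S_k$ is a possible output of `MG`.

Every move increases $|S|+|P|$ by one, so the list is computed with $\mathcal O(n^4)$ evaluations of $g$. For a single budget, one can stop as soon as $|S|+|P|=k$. This yields the same objective value with $\mathcal O(k^2n^2)$ evaluations. The algorithm does not need to know $\theta$.

**Theorem 2.** *Let $g$ be $\theta$-bounded. For every budget $k$ and every $S^*\subseteq V$ with $|S^*|\le k$, the output of `MGX` satisfies*

$$g(\tilde S_k)\ \ge\ \Big(1-\frac1e\Big)g(S^*)-\frac{\theta-1}{e}\,|S^*|. \tag{4}$$

*In particular, `MGX` is a $(1-1/e)$-approximation for $\theta=1$. For $\theta\ge2$, it also holds that*

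$$g(\tilde S_k)\ \ge\ \frac{2}{\theta+2}\,g(S^*). \tag{5}$$

The proof uses two lemmas. Let $d\ge1$ be an integer, and let $h$ be an integer-valued monotone submodular function with $h(\emptyset)=0$ and $h(\{i\})\le d$ for all $i$. A set $P$ is a *$d$-packing* if $h(P)=d|P|$. It is *locally optimal* if no addition and no exchange yields a $d$-packing.

**Lemma 3.** *If $P$ is a locally optimal $d$-packing and $Q$ is any $d$-packing, then $|Q|\le\frac{d+1}{2}|P|$.*

For set packing this bound is classical [14], and larger exchanges are analyzed for matroid parity in [18]. We include a short direct proof.

We define the *level* of a phase with gain $\delta$ as $d=\delta+\theta$, which is its gain with respect to the function $f$ in (3). Levels strictly decrease from phase to phase. For every integer $d\ge\theta+1$, let $p_d$ be the number of nodes appended at level $d$, with $p_d=0$ if there is no such phase. Each level yields a dual bound.

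**Lemma 4.** *For every integer $d\ge\theta+1$ and every $S^*\subseteq V$,*

$$f(S^*)\ \le\ \sum_{\ell>d}\ell\,p_\ell+(d-1)|S^*|+\frac{d+1}{2}\,p_d. \tag{6}$$

Theorem 2 follows by adding these bounds over every second level with suitable weights.

### 3.3 Consequences for the organic reach

**Corollary 1.** *In deterministic networks, variant `O` admits a deterministic polynomial-time $(1-1/e)$-approximation. This includes maximum external domination in directed and undirected graphs. The same ratio holds if exactly $k$ seed nodes must be chosen.*

The next two results concern stochastic networks. The first applies to the sample average problems solved in [15].

**Corollary 2.** *Let $\hat\sigma$ be the average of $\sigma^\omega_{\mathtt O}$ over $m$ given scenarios, and let $S^*$ maximize $\hat\sigma$ subject to $|S^*|\le k$. Applied to $m\hat\sigma$, heuristic `MGX` finds a seed set with*

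$$\hat\sigma(\tilde S_k)\ge(1-1/e)\,\hat\sigma(S^*)-(1-1/m)\,k/e.$$

*For $m=2$ it is a $1/2$-approximation.*

**Corollary 3.** *Suppose that $p^{\mathrm v}_{ij}\ge\underline p$ on all arcs. Suppose also that, at every node, the forwarding probabilities of the outgoing arcs and those of the incoming arcs each sum to at most $\eta<1$. Applied to $|\mathcal N(S)\setminus S|$, heuristic `MGX` finds a seed set with*

$$\sigma_{\mathtt O}(\tilde S_k)\ \ge\ \underline p\,(1-\eta)^2\,(1-1/e)\max_{|S|\le k}\sigma_{\mathtt O}(S).$$

**Remark 1.** If each seed node costs as much as one viewer is worth, the profit is $|\mathcal N(S)\setminus S|-|S|$. Its maximum is known as the *differential* of the graph [5, 6], for which Abu-Khzam et al. [1] give the ratio $3/11$. This function is 2-bounded. Hence (5) gives the ratio $1/2$, also in directed graphs and under a cardinality constraint.

## 4 Hardness of approximation

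The following statements are simple consequences of known hardness results [10, 11, 17]. They show that Corollary 1 is optimal and that the ratio $1-1/e$ requires both integrality and a small value of $\theta$.

**Theorem 5.** *The following holds for every $\varepsilon>0$.*

1. *It is NP-hard to approximate variant `O` within $1-1/e+\varepsilon$, even in undirected bipartite graphs with $p^{\mathrm f}\equiv0$ and $p^{\mathrm v}\equiv1$.*
2. *For all sufficiently large $\theta$, no polynomial-time algorithm attains the ratio $(12+\varepsilon)/(\theta+1)$ for $\theta$-bounded functions, unless NP ⊆ BPP.*
3. *If integrality is dropped from the definition of 1-bounded functions, no algorithm with polynomially many evaluations attains the ratio $1/2+\varepsilon$, even for non-negative functions.*

## 5 Conclusions

Excluding the seed nodes makes the organic reach non-monotone. In deterministic networks this does not change the best possible approximation ratio, which remains $1-1/e$ unless P = NP. One ranking of the users attains this ratio for all budgets, and it differs from the usual greedy ranking only in how ties are broken. The proof uses only submodularity, integrality, and the fact that a seed node forfeits at most one unit.

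The method has clear limits. For many scenarios, Corollary 2 is only slightly stronger than (1). Corollary 3 is weak for small viewing probabilities, such as the 5% used in the experiments of [15]. We have not addressed the total impressions and patronage objectives of that article. It remains open whether the ratio $1-1/e$ for 1-bounded functions extends to knapsack or matroid constraints, and whether it can be attained for $\theta=2$.

## A Proofs

We first fix notation that applies to both heuristics. Run the heuristic without a budget until no gain is positive. The level of a selected node is its marginal gain with respect to $f$. Levels are integers, are at least $\theta+1$, and do not increase along the list. Let $p_d$ be the number of nodes of level $d$, and define

$$W_j=\sum_{d>j}(d-j)\,p_d\ \ge0\qquad\text{for integers } j\ge\theta.$$

Fix a budget $k$ and a set $S^*$ with $\kappa:=|S^*|\le k$, and let $\tilde S$ be the output for this budget. If the list has fewer than $k$ nodes, then $g(\tilde S)=W_\theta$. Otherwise, let $j$ be the level of its $k$-th node. All nodes of higher level belong to $\tilde S$, so $g(\tilde S)=W_j+(j-\theta)k$. In both cases,

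$$g(\tilde S)\ \ge\ W_j+(j-\theta)\kappa\qquad\text{for some integer } j\ge\theta. \tag{7}$$

### Proof of Theorem 1

Here $\theta=1$. Let $a\ge1$ be an integer. Once all nodes of level greater than $a$ are selected, every marginal gain of $f$ is at most $a$. Monotonicity and submodularity of $f$ give

$$f(S^*)-a\kappa\ \le\ \sum_{d>a}d\,p_d=(a+1)W_a-aW_{a+1}.$$

Take $j$ from (7). We divide by $a(a+1)$, sum over $a=j,\dots,2j-1$, and use $W_{2j}\ge0$. This yields

$$W_j\ \ge\ \frac{f(S^*)}2-\kappa j\sum_{a=j}^{2j-1}\frac1{a+1}\ \ge\ \frac{f(S^*)}2-\frac{\kappa j^2}{j+1}\ \ge\ \frac{f(S^*)}2-\kappa\Big(j-\frac12\Big).$$

By (7), $g(\tilde S)\ge(f(S^*)-\kappa)/2=g(S^*)/2$. The path in Section 3.1 shows that the factor is attained. ∎

### Proof of Lemma 3

All marginal gains of $h$ are at most $d$, so every subset of a $d$-packing is a $d$-packing.

We may assume that $P$ and $Q$ are disjoint. Otherwise, put $C=P\cap Q$ and pass to the function $h(\cdot\mid C)$ on the remaining elements. A set $B$ is a $d$-packing for this function exactly if $B\cup C$ is one for $h$. Hence $Q\setminus C$ is a $d$-packing and $P\setminus C$ is a locally optimal one. The claim for these two sets implies the claim for $Q$ and $P$, because $(d+1)/2\ge1$.

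Write $Q=\{q_1,\dots,q_r\}$ and $m_t=h(q_t\mid P\cup\{q_1,\dots,q_{t-1}\})$. No addition is possible and $h$ is integer-valued, so

$$m_t\le h(q_t\mid P)\le d-1. \tag{8}$$

Let $I=\{q_t: m_t=d-1\}$. Monotonicity gives

$$d|Q|-d|P|\ \le\ h(Q\mid P)=\sum_t m_t\ \le\ (d-2)|Q|+|I|,$$

that is, $2|Q|\le d|P|+|I|$. It remains to show that $|I|\le|P|$.

By submodularity, $h(I\mid P)\ge\sum_{q_t\in I}m_t=(d-1)|I|$, and (8) gives the reverse inequality. Since $h(I)=d|I|$, it follows that

$$h(P\cup I)=d|P|+(d-1)|I|,\qquad h(P\mid I)=d|P|-|I|.$$

Suppose that $|I|>|P|$. Then $P\ne\emptyset$ because $h(P\mid I)\ge0$. By submodularity,

$$\sum_{u\in P}h\big(u\mid I\cup(P\setminus\{u\})\big)\ \le\ h(P\mid I)\ <\ (d-1)|P|.$$

Some $u\in P$ therefore contributes at most $d-2$ to the sum. For $P'=P\setminus\{u\}$ we obtain

$$h(I\mid P')\ \ge\ h(P\cup I)-(d-2)-d(|P|-1)=(d-1)|I|+2.$$

Insert the elements of $I$ into $P'$ one at a time. Each gain is an integer not larger than $d$, so at least two elements $v,w$ have gain $d$. By submodularity, they still have gain $d$ when the other elements of $I$ are left out. Thus $P'\cup\{v,w\}$ is a $d$-packing obtained by an exchange, which contradicts local optimality. ∎

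### Proof of Lemma 4

Let $S$ be the set of nodes appended at levels greater than $d$, so that $f(S)=\sum_{\ell>d}\ell\,p_\ell$. The function $h=f(\cdot\mid S)$ on $V\setminus S$ is integer-valued, monotone and submodular. It satisfies $h(\{i\})\le d$ for all $i$, since otherwise another phase of level greater than $d$ would follow.

If there is a phase of level $d$, its batches are exactly the $d$-packings of $h$, and it ends with a locally optimal one of size $p_d$. If there is no such phase, then $h(\{i\})<d$ for all $i$, and the empty set is a locally optimal $d$-packing of size $p_d=0$.

Insert the nodes of $S^*\setminus S$ into $S$ one at a time, and let $Q$ be the set of those whose gain with respect to $f$ is $d$. By submodularity, $Q$ is a $d$-packing of $h$. All other gains are at most $d-1$. Hence

$$f(S^*)\le f(S\cup S^*)\le f(S)+(d-1)|S^*|+|Q|,$$

and Lemma 3 gives $|Q|\le\frac{d+1}2p_d$. ∎

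### Proof of Theorem 2

*Step 1: a telescoping inequality.* Let $a\ge\theta$ be an integer. The identity $(a+2)(d-a)-a(d-a-2)=2d$ gives

$$(a+2)W_a-aW_{a+2}=2\sum_{d>a+1}d\,p_d+(a+2)\,p_{a+1}.$$

By (6) at level $a+1$, the right-hand side is at least $2(f(S^*)-a\kappa)$. Dividing by $a(a+2)$ yields

$$\frac{W_a}{a}-\frac{W_{a+2}}{a+2}\ \ge\ \int_a^{a+2}\frac{f(S^*)-a\kappa}{x^2}\,dx. \tag{9}$$

Take $j$ from (7) and call $j,j+2,j+4,\dots$ the *grid points*. For $x\ge j$, let $q(x)$ be the largest grid point not exceeding $x$. Define

$$\Gamma(X)=\int_j^X\frac{f(S^*)-\kappa\,q(x)}{x^2}\,dx.$$

Summing (9) and using $W_X\ge0$ shows that $\Gamma(X)\le W_j/j$ at every grid point $X$. Between two consecutive grid points the integrand does not change sign, so $\Gamma$ is monotone there. The bound therefore holds for every real $X\ge j$, that is,

$$W_j\ \ge\ \Big(1-\frac jX\Big)f(S^*)-\kappa\,j\int_j^X\frac{q(x)}{x^2}\,dx. \tag{10}$$

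*Step 2: proof of (4).* Choose $X=ej$. Since $\int_j^{ej}dx/x=1$, inequality (10) becomes

$$W_j+j\kappa\ \ge\ \Big(1-\frac1e\Big)f(S^*)+\gamma_j\kappa,\qquad \gamma_j:=j\int_j^{ej}\frac{x-q(x)}{x^2}\,dx. \tag{11}$$

We claim that $\gamma_j\ge1/e$ for all $j\ge1$. For $j=1$ we have $q(x)=1$ on $[1,e]$, so $\gamma_1=1-(1-1/e)=1/e$.

For $j\ge2$, we first show that every integer $a\ge2$ satisfies

$$\int_a^{a+2}\frac{x-a}{x^2}\,dx=\ln\frac{a+2}{a}-\frac2{a+2}\ \ge\ \frac34\cdot\frac{2}{a(a+2)}=\frac34\int_a^{a+2}\frac{dx}{x^2}. \tag{12}$$

For $a=2$, this reads $\ln2-\frac12\ge\frac3{16}$, which holds because $\ln2>0.69$. For $a\ge3$, convexity of $1/x$ gives $\ln\frac{a+2}a\ge\frac2{a+1}$. The left-hand side of (12) is then at least $\frac{a}{a+1}\cdot\frac2{a(a+2)}$, and $\frac a{a+1}\ge\frac34$.

Let $J=2j$ if $j$ is even and $J=2j+1$ if $j$ is odd. Then $J$ is a grid point with $2j\le J\le ej$. The integrand in (11) is non-negative, so (12) gives

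$$\gamma_j\ \ge\ \frac34\,j\int_j^J\frac{dx}{x^2}=\frac34\Big(1-\frac jJ\Big)\ \ge\ \frac38\ >\ \frac1e .$$

This proves the claim. Combining (7), (11) and $f(S^*)=g(S^*)+\theta\kappa$, we obtain

$$g(\tilde S_k)\ \ge\ \Big(1-\frac1e\Big)\big(g(S^*)+\theta\kappa\big)+\frac\kappa e-\theta\kappa=\Big(1-\frac1e\Big)g(S^*)-\frac{\theta-1}e\,\kappa.$$

*Step 3: proof of (5).* Let $\theta\ge2$ and $\alpha=2/(\theta+2)$. Choose $X=j(\theta+2)/\theta$. Then $1-j/X=\alpha$, and $X\ge j+2$ because $j\ge\theta$. We use $q(x)=j$ on $[j,j+2)$, the bound $q(x)\le x$ beyond this interval, and $\ln y\le y-1$. This gives

$$j\int_j^X\frac{q(x)}{x^2}\,dx\ \le\ \frac{2j}{j+2}+j\Big(\frac X{j+2}-1\Big)=\alpha\theta+\frac{j-\theta}{j+2}\Big(\frac4{\theta+2}+\frac{2j}\theta\Big).$$

As $\theta\ge2$, the last bracket is at most $j+1$. The whole expression is thus at most $\alpha\theta+j-\theta$. By (7) and (10),

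$$g(\tilde S_k)\ge\alpha f(S^*)-\alpha\theta\kappa=\alpha\,g(S^*).$$ ∎

### Proof of Corollary 1

In a deterministic network, $\sigma_{\mathtt O}=\sigma^\omega_{\mathtt O}$ is 1-bounded and can be evaluated by one graph search. Theorem 2 gives the first claim.

If exactly $k$ seed nodes are required, extend $\tilde S_k$ as follows. While the current set has fewer than $k$ nodes and some node is unreached, insert an unreached node. By (2), this does not decrease the objective. If all nodes become reached, complete the set arbitrarily. Its value is then $n-k$, which is optimal. ∎

### Proof of Corollary 2

The function $m\hat\sigma$ is a sum of $m$ functions that are 1-bounded, so it is $m$-bounded. Apply (4) and divide by $m$. For $m=2$, apply (5). ∎

### Proof of Corollary 3

Let $g(S)=|\mathcal N(S)\setminus S|$ and $g^*=\max_{|S|\le k}g(S)$. Every node of $\mathcal N(\tilde S_k)\setminus\tilde S_k$ is reached with probability at least $\underline p$. Theorem 2 therefore gives $\sigma_{\mathtt O}(\tilde S_k)\ge\underline p\,(1-1/e)\,g^*$. It remains to show that $g^*\ge(1-\eta)^2\sigma_{\mathtt O}(S^*)$ whenever $|S^*|\le k$.

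Write $\mathcal A=\mathcal A_\omega(S^*)$ and $Z=|\mathcal A\setminus S^*|$. Every reached node lies in $\mathcal A\cup\mathcal N(\mathcal A)$, so

$$\sigma_{\mathtt O}(S^*)\ \le\ \bar\sigma:=\mathbb E\big|(\mathcal A\cup\mathcal N(\mathcal A))\setminus S^*\big|=\mathbb E[g(\mathcal A)]+\mathbb E[Z]. \tag{13}$$

*First term.* If a set $B$ with $|B|\ge k$ is built up in uniformly random order, the expected gains of $g$ are non-increasing by submodularity. Hence $g(B)\le|B|\,g^*/k$. It follows that $g(\mathcal A)\le(1+Z/k)\,g^*$, whatever the size of $\mathcal A$. The expected number of forwarding paths with $t$ arcs that start at a given node is at most $\eta^t$. Thus $\mathbb E[Z]\le k\eta/(1-\eta)$ and $\mathbb E[g(\mathcal A)]\le g^*/(1-\eta)$.

*Second term.* For $j\notin S^*$, let $E_j$ be the event that some in-neighbor of $j$ can be reached from $S^*$ along forwarding arcs without passing through $j$. This event is independent of the arcs entering $j$, and it implies $j\in\mathcal N(\mathcal A)$. Node $j$ is active only if $E_j$ occurs and some forwarding arc enters $j$. Therefore

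$$\Pr[j\in\mathcal A]\le\eta\Pr[j\in\mathcal N(\mathcal A)].$$

Summing over $j\notin S^*$ gives $\mathbb E[Z]\le\eta\bar\sigma$.

Inserting both bounds into (13) yields $(1-\eta)\bar\sigma\le g^*/(1-\eta)$, as required. ∎

### Proof of Theorem 5

*Part 1.* Feige [10] shows that, for every $\varepsilon'>0$, the following two cases are NP-hard to distinguish for a family of $M$ subsets of an $N$-element set:

- some $k$ subsets cover all elements;
- any $k$ subsets cover at most $(1-1/e+\varepsilon')N$ elements.

Create one node per subset and $L=\lceil M/\varepsilon'\rceil$ nodes per element. Join each subset to all copies of its elements by viewing arcs in both directions. In the first case the optimal organic reach is at least $LN$. In the second case it is at most $M+(1-1/e+\varepsilon')LN\le(1-1/e+2\varepsilon')LN$, because copies of elements reach only subset nodes. Choose $\varepsilon'<\varepsilon/2$.

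*Part 2.* Lee et al. [17] show that, for all sufficiently large $d$, the maximum number of disjoint sets in a family of $d$-element sets cannot be approximated within the ratio $(12+\varepsilon)/d$ in polynomial time, unless NP ⊆ BPP. Take $d=\theta+1$, let $V$ be the family, put $k=|V|$, and define

$$g(S)=\Big|\bigcup_{B\in S}B\Big|-\theta|S|.$$

This function is $\theta$-bounded, and $g(S)=|S|$ if the sets in $S$ are disjoint. Conversely, insert the members of an arbitrary $S$ one at a time. All gains are integers not larger than one, so at least $g(S)$ members have gain one. These members are pairwise disjoint. An approximation for $g$ thus gives the same ratio for the packing problem.

*Part 3.* Feige et al. [11] show that exponentially many evaluations are needed to maximize a non-negative submodular function within $1/2+\varepsilon$, and their instances satisfy $g(\emptyset)=0$. All values of such a function lie between zero and $\sum_i g(\{i\})$. After division by this sum, all marginal gains are at least $-1$. Setting $k=n$ completes the proof. ∎
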